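\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{mathptmx}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools,thm-restate}
\usepackage[round]{natbib}

\newtheorem{Lem}{Lemma}
\newtheorem{Thm}[Lem]{Theorem}
\theoremstyle{definition}
\newtheorem{Def}{Definition}
\newtheorem{Ex}{Example}

\newcommand{\id}[1]{\mathit{#1}}
\newcommand{\Sol}{\id{Sol}}
\newcommand{\prob}{\id{prob}}

\title{Correctness of Lifted Inference using Greedy Runs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nampally and Ramakrishnan evaluate lifted explanation graphs by a system of
recurrences. Their main theorem says that the result is the true probability
whenever the graph has the frontier subsumption property. We give a short
correctness proof based on one observation: on every closed graph, the
recurrences compute the success probability of a greedy search that never
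backtracks. Thus they always give a lower bound, and correctness amounts to
showing that backtracking is unnecessary. The observation also reveals that the
theorem is false as printed. For two adjacent heads in four fair tosses its
hypothesis holds, yet the recurrences give $7/16$ instead of $1/2$. We
therefore prove it with a repaired hypothesis. It holds for arbitrary
constraints when subsumption is required of the groundings. It holds with the
original syntactic test under two conditions on the constraints, neither of
which can be dropped.
\end{abstract}

\section{Introduction}\label{sec:intro}

\paragraph{Background.}
Under the distribution semantics \citep{SK01}, a query to a probabilistic logic
program describes an event over independent random variables. An
\emph{explanation graph} is a decision diagram for that event. \citet{NR16},
hereafter NR, introduced \emph{lifted explanation graphs}, whose nodes may refer
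to random variables through existentially quantified indices. They compute the
probability of such a graph by recurrences, without expanding the quantifiers
into a ground graph.

\paragraph{Driving Problem.}
The main theorem of NR (Theorem~4, \emph{Correctness of Lifted Inference})
states that the recurrences and the ground graph give the same probability. Its
standing hypothesis is a syntactic test called \emph{frontier subsumption}. The
difficulty is that a quantifier expands into a union of overlapping, dependent
events. We want a simple account of when the recurrences measure that union
correctly.

\paragraph{Illustration.}
To decide whether a row of coins shows two heads, find the first head and then
look for another one to its right. There is no reason to reconsider the first
choice. If a head has probability $p$, splitting on the position $c$ of the
first head gives
\[
  \Pr[\text{two heads}]
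  =\sum_{c}(1-p)^{c-1}\,p\,\Pr[\text{a head after position }c].
\]
This is the NR recurrence, unrolled. Now ask for two \emph{adjacent} heads. The
same search fails on \texttt{hthh}, because it commits to the first coin. The
recurrences lose exactly this outcome, although the graph of the query passes
the test (Example~\ref{ex:adjacent}).

\paragraph{State of the Art, and Our Solution.}
The only earlier proof we know is in the appendix of NR. It follows the
disjunction operation through the ground trees of two neighbouring values of a
quantified variable, rewrites their disjunction using a negated tree, and
extends the resulting formula to all values. As the illustration shows, neither
that argument nor any other can establish the statement as printed.

Our proof performs no operations on ground trees. It consists of a probability
calculation that needs no subsumption hypothesis, followed by an invariant of
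the greedy search that involves no probabilities.

\paragraph{Contributions.}
\begin{enumerate}
\item We identify what the recurrences compute on every closed graph, and hence
  their exact error. Correctness under \emph{ground subsumption} follows in a
  few lines, for all constraints allowed by NR (Lemma~\ref{lem:greedy} and
  Theorem~\ref{thm:main}).
\item We prove that the NR test implies ground subsumption under two conditions
  on the constraints (Lemma~\ref{lem:test}). NR assert the corresponding step
  without proof. Two small counterexamples show that the theorem fails if either
  condition is omitted.
\end{enumerate}
Section~\ref{sec:lifted} recalls lifted explanation graphs.
Section~\ref{sec:inference} gives the results and counterexamples, and
Section~\ref{sec:related} discusses earlier work. The proofs, which use no
result of NR, are in Appendix~\ref{app:proofs}.

\section{Lifted Explanations}\label{sec:lifted}

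There are finitely many \emph{switches} $s$, in a fixed total order. Each has a
finite set of outcomes $D_s$ and a distribution $\pi_s$ on it. For each switch
$s$ and \emph{instance} $c\in\{1,\dots,m\}$ there is a random variable $s[c]$
with distribution $\pi_s$, and all these variables are independent. A
\emph{world} gives each of them a value. We write $s[c]\prec s'[c']$ if $c<c'$,
or if $c=c'$ and $s<s'$.

\subsection{Constraints on Instances}

Let $\Omega$ be a finite set of variables, each ranging over an interval of
instances. A \emph{constraint} $\eta$ is a conjunction of integer bounds and
equations on variables and on differences of two variables. We count the domains
of the variables as part of $\eta$. Every constraint is equivalent to a
conjunction of inequalities $t+k<t'$, where $k$ is an integer and each of $t,t'$
is a variable or $0$. Assignments fix all constants.

For a partial assignment $\sigma$, let $\Sol(\sigma)$ be the set of solutions of
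$\eta$ that extend $\sigma$. We write $\sigma[c/X]$ for $\sigma$ extended by
$X\mapsto c$. If $\Sol(\sigma)\neq\emptyset$, the \emph{range} of $X$ under
$\sigma$ is the integer interval $[l,u]$ between the least and greatest values
of $X$ on $\Sol(\sigma)$.

Every $c$ in the range is attained. Indeed, take $\rho,\tau\in\Sol(\sigma)$ with
$\rho(X)=l$ and $\tau(X)=u$. Translations and pointwise maxima preserve
inequalities $t+k<t'$, so $t\mapsto\max\{\rho(t),\,\tau(t)-(u-c)\}$ belongs to
$\Sol(\sigma[c/X])$.

\subsection{Lifted Explanation Graphs}

\begin{Def}[Closed lifted explanation graph]\label{def:graph}
A \emph{closed lifted explanation graph} $(\Omega:\eta,\psi_0)$ consists of a
constraint $\eta$ on $\Omega$ and a finite rooted DAG $\psi_0$ with leaves $0$
and $1$. An internal node carries a label $(s,t)$, where $t$ is a variable of
$\Omega$ or an instance, and has one child for every outcome in $D_s$. Along an
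edge from $(s,t)$ to $(s',t')$, either $\eta\models t<t'$, or
$\eta\models t=t'$ and $s<s'$.
\end{Def}

Thus, under any solution of $\eta$, the random variables along a path increase
strictly in $\prec$. A \emph{subgraph} is a node together with all its
descendants. We write $\psi=(s,t)[\alpha:\psi_\alpha]$ for a subgraph with root
label $(s,t)$ and children $\psi_\alpha$. An \emph{explanation} of $\psi$ is the
set of literals $s[t]=\alpha$ along a path from its root to a leaf $1$.

When $\eta$ is unsatisfiable, both probabilities to be compared are $0$ by
definition. We assume from now on that it is satisfiable.

\subsection{Semantics of Lifted Explanation Graphs}

Grounding and inference visit the same pairs $(\sigma,\psi)$, which we call
\emph{states}. The initial state is $(\{\},\psi_0)$. A state with
$\psi=(s,t)[\alpha:\psi_\alpha]$ is of one of two kinds.
\begin{itemize}
\item In a \emph{branching state}, $t\sigma$ is a constant. The successors are
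  $(\sigma,\psi_\alpha)$ for $\alpha\in D_s$.
\item In a \emph{choice state}, $t$ is an unassigned variable. We always call
  this variable $X$, and its range under $\sigma$ is $[l,u]$. The successors are
  $(\sigma[c/X],\psi)$ for $c\in[l,u]$.
\end{itemize}
In every state $\Sol(\sigma)\neq\emptyset$, so we omit the satisfiability checks
that appear in the definitions of NR.

The \emph{grounding} $\id{Gr}(\Omega:\eta,\psi_0)$ keeps the leaves, branches on
$s[t\sigma]$ at a branching state, and takes the disjunction of the successors
at a choice state. To describe the event it represents, put
\[
  G(\sigma,\psi)=\{\text{worlds satisfying $E\tau$ for some explanation $E$ of
  $\psi$ and some $\tau\in\Sol(\sigma)$}\}.
\]
At a leaf state this event is empty or certain, according to the leaf. At
branching and choice states, respectively, it satisfies
\begin{equation}\label{eq:G}
  G(\sigma,\psi)=\bigcup_{\alpha\in D_s}
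     \bigl(\{s[t\sigma]=\alpha\}\cap G(\sigma,\psi_\alpha)\bigr),
  \qquad
  G(\sigma,\psi)=\bigcup_{c=l}^{u}G(\sigma[c/X],\psi).
\end{equation}
These are the clauses that define grounding. Hence
$\prob(\id{Gr}(\Omega:\eta,\psi_0))=\Pr[G(\{\},\psi_0)]$.

\section{Lifted Inference using Greedy Runs}\label{sec:inference}

The next three definitions are those of NR (Definitions 12--15), in our
notation.

\begin{Def}[Frontier]
At a choice state $(\sigma,\psi)$, the set $\id{frontier}_X(\psi)$ consists of
the subgraphs, other than the leaf $0$, that do not contain $X$ but are children
of a subgraph of $\psi$ that does. Replacing them by $1$ gives
$\widehat\psi_X$. The number $P(\widehat\psi_X)$ is the sum, over the paths from
the root of $\widehat\psi_X$ to $1$, of the product of the outcome probabilities
on the path.
\end{Def}

\begin{Def}[Frontier subsumption property]\label{def:test}
At a choice state $(\sigma,\psi)$, let $\sigma_1$ replace $Y$ by $X+k+1$ for
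each atom $X+k<Y$ of $\eta$, and let $\sigma_2$ replace $X$ by $X+1$. The graph
has the \emph{frontier subsumption property} if the following holds at every
choice state. For each $\phi\in\id{frontier}_X(\psi)$ and each explanation $E_2$
of $\psi$, some explanation $E_1$ of $\phi$ satisfies
$E_1\sigma_1\subseteq E_2\sigma_2$.\footnote{NR word the test for the whole
graph $\psi_0$ and check it bottom-up. The whole-graph version implies this one.
Extend $E_2$ by the path leading to $\psi$. The added literals match nothing in
$E_1\sigma_1$, since they do not mention $X$ and no label occurs twice on a
path. Our counterexamples pass both versions.}
\end{Def}

\begin{Def}[Probability recurrences]\label{def:rec}
Set $f(\sigma,0)=0$ and $f(\sigma,1)=1$. At a branching state,
$f(\sigma,\psi)=\sum_{\alpha}\pi_s(\alpha)f(\sigma,\psi_\alpha)$. At a choice
state, $f(\sigma,\psi)=h_l$, where
\[
  g_c=f(\sigma[c/X],\psi),\qquad h_u=g_u,\qquad
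  h_c=g_c+\bigl(1-P(\widehat\psi_X)\bigr)h_{c+1}\quad(l\le c<u).
\]
Finally, $\prob((\Omega:\eta,\psi_0))=f(\{\},\psi_0)$.
\end{Def}

\paragraph{Greedy Runs.}
Fix a choice state $(\sigma,\psi)$, a value $c\in[l,u]$, and a world. Walk down
from the root of $\psi$, leaving each node $(s',t')$ by the edge for the outcome
of $s'[c]$. Stop at the first subgraph that does not contain $X$, and call it
$\phi_c$. It is either $0$ or a member of the frontier. Let $B_c$ be the event
$\phi_c\neq0$.

Every node that the walk leaves lies on a path that begins and ends with the
variable $X$. By Definition~\ref{def:graph}, these nodes have instance $c$ under
every solution in $\Sol(\sigma[c/X])$, and their switches are distinct. This
gives two facts.
\begin{description}
\item[(F1)] A world lies in $G(\sigma[c/X],\psi)$ if and only if it lies in
  $G(\sigma[c/X],\phi_c)$. In particular, $G(\sigma[c/X],\psi)\subseteq B_c$.
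\item[(F2)] $B_c$ depends only on instance $c$, and
  $\Pr[B_c]=P(\widehat\psi_X)$.
\end{description}

\begin{Def}[Greedy run]
In a given world, the \emph{greedy run} moves from state to state as follows. At
a branching state it follows the outcome of $s[t\sigma]$. At a choice state it
assigns to $X$ the least $c\in[l,u]$ for which $B_c$ holds, and fails if there
is none. It \emph{succeeds} if it reaches a leaf $1$, and fails at a leaf $0$.
Let $A(\sigma,\psi)$ be the event that the run started at $(\sigma,\psi)$
succeeds.
\end{Def}

A successful run traces an explanation that is true in the world, under an
assignment that extends to a solution. So
$A(\sigma,\psi)\subseteq G(\sigma,\psi)$.

\begin{restatable}[Meaning of the recurrences]{Lem}{greedylemma}
\label{lem:greedy}
At every state of a closed lifted explanation graph,
$f(\sigma,\psi)=\Pr[A(\sigma,\psi)]$.
\end{restatable}

The next property says that committing to an earlier value loses nothing.

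\begin{Def}[Ground subsumption]
The graph has \emph{ground subsumption} if, at every choice state
$(\sigma,\psi)$,
\begin{equation}\label{eq:sub}
  G(\sigma[d/X],\psi)\subseteq G(\sigma[c/X],\phi)
  \qquad\text{for all }l\le c<d\le u\text{ and }\phi\in\id{frontier}_X(\psi).
\end{equation}
\end{Def}

\begin{restatable}[Correctness of Lifted Inference]{Thm}{maintheorem}
\label{thm:main}
For every closed lifted explanation graph,
\[
  \prob((\Omega:\eta,\psi_0))\le\prob(\id{Gr}(\Omega:\eta,\psi_0)).
\]
The difference is the probability that the grounding is true and the greedy run
fails. If the graph has ground subsumption, the two sides are equal.
\end{restatable}

\paragraph{The Syntactic Test.}
Definition~\ref{def:test} compares literals, but does not check that the
substituted explanation obeys $\eta$. The two conditions below supply that
check.

\begin{restatable}[Soundness of the test]{Lem}{testlemma}
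\label{lem:test}
Suppose that a closed lifted explanation graph has the frontier subsumption
property, and that:
\begin{description}
\item[(C1)] $\eta$ is equivalent to a conjunction of constant bounds and
  inequalities $Z+k<Z'$ between variables, with $k\ge0$;
\item[(C2)] each $E_1$ in Definition~\ref{def:test} can be chosen so that
  $\eta\models\eta[X+1/Y]$ for every variable $Y$ of $E_1$ that $\sigma_1$
  replaces.
\end{description}
Then the graph has ground subsumption, and so its recurrences are exact.
\end{restatable}

For instance, let $\eta$ consist of constant upper bounds and atoms $X<Y$
between variables with the same domain, with each variable on the right of at
most one such atom. Then (C1) holds, and resetting $Y$ to $X+1$ preserves
solutions, so the NR test alone suffices. This covers their two-heads example
and the chain $X_1<\dots<X_r$ for ``at least $r$ heads''.

\paragraph{Counterexamples to the Printed Theorem.}
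Both graphs below use only the constraint forms of NR's Definition~5. Each
variable labels a single node, so they are also well-structured in the sense of
NR. In both, $\sigma_1=\{X+1/Y\}$ at the root. The test for $Y$ is trivial,
because its frontier is the leaf $1$, whose explanation is empty.

\begin{Ex}[(C1) cannot be dropped]\label{ex:adjacent}
Let $s$ be a fair coin, let $X,Y\in[1,4]$, and take
\[
  \eta=\{X<Y,\ Y<X+2\},\qquad
  \psi_0=(s,X)[\mathtt h:\phi,\ \mathtt t:0],\qquad
  \phi=(s,Y)[\mathtt h:1,\ \mathtt t:0].
\]
The graph passes the test, since
$\{s[X+1]=\mathtt h\}\subseteq\{s[X+1]=\mathtt h,\ s[Y]=\mathtt h\}$. It
satisfies (C2), since $\eta$ forces $Y=X+1$. The range of $X$ is $[1,3]$, each
$g_c$ is $1/4$, and $P(\widehat\psi_X)=1/2$. The recurrences give
\[
  \tfrac14\bigl(1+\tfrac12+\tfrac14\bigr)=\tfrac7{16}.
\]
However, the grounding is true in eight of the sixteen worlds: \texttt{hhhh},
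\texttt{hhht}, \texttt{hhth}, \texttt{hhtt}, \texttt{thhh}, \texttt{thht},
\texttt{tthh} and \texttt{hthh}. The greedy run fails on the last one.
\end{Ex}

\begin{Ex}[(C2) cannot be dropped]\label{ex:bound}
Let $s$ be uniform on $\{\mathtt a,\mathtt b,\mathtt z\}$, let $X,Y\in[1,3]$,
and take $\eta=\{X<Y,\ Y=3\}$ with
\[
  \psi_0=(s,X)[\mathtt a:\phi,\ \mathtt b:1,\ \mathtt z:0],\qquad
  \phi=(s,Y)[\mathtt a:1,\ \mathtt b:1,\ \mathtt z:0].
\]
Condition (C1) holds. The frontier of $X$ is $\{\phi,1\}$. Every explanation of
$\psi_0$ contains $s[X]=\alpha$ for some $\alpha\in\{\mathtt a,\mathtt b\}$, so
$\phi$ passes the test with $E_1=\{s[Y]=\alpha\}$. The range of $X$ is $[1,2]$,
each $g_c$ is $\frac13\cdot\frac23+\frac13=\frac59$, and
$P(\widehat\psi_X)=\frac23$. The recurrences give
$\frac59(1+\frac13)=\frac{20}{27}$.

The grounding is true if the first two outcomes include $\mathtt b$, or if they
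include $\mathtt a$ but not $\mathtt b$ and $s[3]\neq\mathtt z$. Its probability
is $\frac59+\frac39\cdot\frac23=\frac{21}{27}$. The greedy run fails on
\texttt{abz}.
\end{Ex}

\section{Related Work and Discussion}\label{sec:related}

The graphs, the frontier, the test and the recurrences are all due to
\citet{NR16}. Their proof already carries a partial assignment through an
induction, and uses the independence of $\widehat\psi_X$ at one instance from
later instances. We keep both ideas. Their proof also contains the case $d=c+1$
of~\eqref{eq:sub}, phrased in terms of explanations. It infers that case from
the test, and then passes from two neighbouring disjuncts to the whole
disjunction. Example~\ref{ex:bound} refutes the first step, since
\eqref{eq:sub} fails there for $c=1$ and $d=2$. Example~\ref{ex:adjacent}
refutes the second, since \eqref{eq:sub} holds there whenever $d=c+1$.

Finding a subsequence by its leftmost occurrence, and counting words by that
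occurrence, are classical techniques \citep[Chapter~I]{FS09}. The greedy run
extends them to branching patterns. \citet{FSV06} study subsequence patterns in
random text, with and without bounds on the gaps. The inequalities in (C1) are
the gap-order constraints of \citet{Rev93}. The need to respect comparisons when
mapping the literals of one query into another, which motivates (C2), is
familiar from query containment \citep{Klug88}.

Later work on symbolic inference uses different structures. \citet{NZR18} place
constraints on the outcomes of random variables. \citet{TK23} and
\citet{Toth26} obtain lifted algorithms over ordered domains by weighted model
counting, the latter with successor relations. These results concern other
algorithms, and we know of no earlier correction of the NR theorem.

We have left the recurrences unchanged, so their cost is unaffected.
Theorem~\ref{thm:main} also applies to graphs that the test rejects. On the dice
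example of NR it guarantees a lower bound. On the query ``a head, and later a
tail'' it gives the exact answer: a tail after $d$ is also a tail after any
$c<d$, so \eqref{eq:sub} holds. The hypotheses of Lemma~\ref{lem:test} are
therefore sufficient for exactness but not necessary.

\appendix
\section{Proofs}\label{app:proofs}

\greedylemma*
\begin{proof}[Proof of Lemma~\ref{lem:greedy}]
Every move descends in the graph or assigns a variable, so we may assume the
claim for the successors of a state. It is clear at leaves. Note that the run
from $(\sigma,\psi)$ reads only random variables $s'[t'\tau]$ with $(s',t')$ a
label in $\psi$ and $\tau\in\Sol(\sigma)$.

At a branching state, everything read from $(\sigma,\psi_\alpha)$ therefore
comes after $s[t\sigma]$ in $\prec$. So $A(\sigma,\psi_\alpha)$ is independent
of $s[t\sigma]$, and
$\Pr[A(\sigma,\psi)]=\sum_\alpha\pi_s(\alpha)f(\sigma,\psi_\alpha)
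=f(\sigma,\psi)$.

At a choice state, put $A_c=A(\sigma[c/X],\psi)$. By (F1),
$A_c\subseteq G(\sigma[c/X],\psi)\subseteq B_c$. Splitting on the value chosen
for $X$ thus writes $A(\sigma,\psi)$ as the disjoint union of the events
\[
  \overline{B_l}\cap\dots\cap\overline{B_{c-1}}\cap A_c\qquad(l\le c\le u).
\]
The event $A_c$ depends only on instances $\ge c$, so by (F2) the factors are
independent. Hence
\[
  \Pr[A(\sigma,\psi)]=\sum_{c=l}^{u}\bigl(1-P(\widehat\psi_X)\bigr)^{c-l}g_c
  =h_l=f(\sigma,\psi).\qedhere
\]
\end{proof}

\maintheorem*
\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:greedy}, the two sides are the probabilities of the events
$A(\{\},\psi_0)\subseteq G(\{\},\psi_0)$. This proves the first two assertions.

Now assume ground subsumption, and fix a world in $G(\{\},\psi_0)$. Call a state
\emph{good} if this world lies in its event $G(\sigma,\psi)$. The initial state
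is good, and a good leaf is $1$. It suffices to show that from any other good
state the greedy run moves to a good state.

At a branching state this follows from~\eqref{eq:G}. At a choice state,
\eqref{eq:G} gives a $d$ for which $(\sigma[d/X],\psi)$ is good. Then $B_d$
holds by (F1), so the run chooses some $c\le d$, and $\phi_c$ is in the
frontier. If $c=d$ we are done. If $c<d$, the world lies in
$G(\sigma[c/X],\phi_c)$ by~\eqref{eq:sub}, so $(\sigma[c/X],\psi)$ is good by
(F1).
\end{proof}

\testlemma*
\begin{proof}[Proof of Lemma~\ref{lem:test}]
Take $(\sigma,\psi)$, $c<d$ and $\phi$ as in~\eqref{eq:sub}. Let a world satisfy
$E_2\tau$, where $E_2$ is an explanation of $\psi$ and
$\tau\in\Sol(\sigma[d/X])$. Choose $E_1$ as in (C2), and let $M$ be the set of
its variables that $\sigma_1$ replaces.

The only term of $E_2\sigma_2$ that mentions $X$ is $X+1$. So
$E_1\sigma_1\subseteq E_2\sigma_2$ means that $X<Y$ is an atom of $\eta$ for each
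$Y\in M$, and that $E_1$ becomes a subset of $E_2$ when these variables are
renamed to $X$. It is therefore enough to find $\tau'\in\Sol(\sigma[c/X])$ that
equals $d$ on $M$ and agrees with $\tau$ on the other variables of $E_1$. Then
$E_1\tau'\subseteq E_2\tau$, and the world lies in $G(\sigma[c/X],\phi)$.

\emph{First lower $X$ to $c$.} Pick $\rho\in\Sol(\sigma[c/X])$, and replace
$\tau$ by $\min(\rho,\tau)$ on the set
\[
  L=\{0,X\}\cup\{Z\in\Omega:\tau(Z)<d\}.
\]
Write $\eta$ as in (C1). No value has increased, so an inequality $t+k<t'$ can
fail only if $t'$ is a variable in $L$. In that case either $t=0$, or $k\ge0$
and $\tau(t)<\tau(t')\le d$. So $t\in L$ too, and taking minima preserves the
inequality. The new assignment thus lies in $\Sol(\sigma[c/X])$. The variables
of $E_1$ are unchanged: they differ from $X$ and occur below it in the graph, so
their $\tau$-values are at least $d$.

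\emph{Then lower each $Y\in M$ in turn to $d$.} With all other variables fixed,
the values of $Y$ that satisfy $\eta$ form an interval. This interval contains
the current value $\tau(Y)>d$, and by (C2) it contains $c+1\le d$. So it
contains $d$. The assignment obtained after these moves is the required $\tau'$.
\end{proof}

\begin{thebibliography}{9}

\bibitem[Flajolet and Sedgewick(2009)]{FS09}
P.~Flajolet and R.~Sedgewick. 2009.
\emph{Analytic Combinatorics}. Cambridge University Press.

\bibitem[Flajolet et~al.(2006)]{FSV06}
P.~Flajolet, W.~Szpankowski, and B.~Vall\'ee. 2006.
Hidden word statistics. \emph{Journal of the ACM} 53(1), 147--183.

\bibitem[Klug(1988)]{Klug88}
A.~Klug. 1988.
On conjunctive queries containing inequalities.
\emph{Journal of the ACM} 35(1), 146--160.

\bibitem[Nampally and Ramakrishnan(2016)]{NR16}
A.~Nampally and C.~R. Ramakrishnan. 2016.
Inference in probabilistic logic programs using lifted explanations.
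arXiv:1608.05763. Conference version in \emph{Technical Communications of ICLP
2016}, OASIcs 52, 15:1--15:15. Statements and numbering cited here are those of
the arXiv version.

\bibitem[Nampally et~al.(2018)]{NZR18}
A.~Nampally, T.~Zhang, and C.~R. Ramakrishnan. 2018.
Constraint-based inference in probabilistic logic programs. arXiv:1804.10237.

\bibitem[Revesz(1993)]{Rev93}
P.~Z. Revesz. 1993.
A closed-form evaluation for Datalog queries with integer (gap)-order
constraints. \emph{Theoretical Computer Science} 116(1), 117--149.

\bibitem[Sato and Kameya(2001)]{SK01}
T.~Sato and Y.~Kameya. 2001.
Parameter learning of logic programs for symbolic-statistical modeling.
\emph{Journal of Artificial Intelligence Research} 15, 391--454.

\bibitem[T\'oth and Ku\v{z}elka(2023)]{TK23}
J.~T\'oth and O.~Ku\v{z}elka. 2023.
Lifted inference with linear order axiom. In \emph{Proceedings of AAAI 2023}.
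arXiv:2211.01164.

\bibitem[T\'oth et~al.(2026)]{Toth26}
J.~T\'oth, Q.~Kuang, K.~Zou, V.~K\r{u}la, Y.~Wang, Y.~Wang, and O.~Ku\v{z}elka.
2026. Weighted first-order model counting over ordered domains.
arXiv:2608.10877.

\end{thebibliography}

\end{document}
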